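# A short convergence proof for two modifications of the AZPRP conjugate gradient method, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salleh, Almarashi and Alhawarat introduced two restarted conjugate gradient methods, A1 and A2. Their main theorem states that the gradients tend to zero under the weak Wolfe–Powell line search whenever the objective is bounded below and has a Lipschitz gradient. This statement is false, so it cannot be proved at its printed strength. We give a short, self-contained proof of a corrected version: if the parameter $m$ of the methods is at least one and the multiplier in the restart formula stays bounded on the restart steps, then $\liminf\|g_k\|=0$. One recurrence covers both methods and their restarts, with no use of Property\*, the Gilbert–Nocedal theorem, or bounded level sets. Two counterexamples show that the lower limit cannot be replaced by a limit and that the bound on the multiplier cannot be dropped. For strongly convex objectives and $m\ge1$, the printed conclusion holds for the unmodified methods.

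**MSC:** 49M37; 65K05; 90C30

**Keywords:** Conjugate gradient method; Wolfe–Powell line search; Restart; Global convergence; Counterexample

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient (CG) method for the problem

$$\min\{f(x):x\in\mathbb R^n\}\tag{1.1}$$

starts at a point $x_0$ and generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method stops at a stationary point, so we assume throughout that $g_k\ne0$.

Fix $0<\delta<\sigma<1$. The weak Wolfe–Powell (WWP) line search [1] requires

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

The strong version (SWP) replaces (1.4) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. The directions have the sufficient descent property if $g_k^Td_k\le-c\|g_k\|^2$ for some fixed $c>0$.

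Three classical choices of $\beta_k$ are those of Fletcher–Reeves (FR) [2], Polak–Ribière–Polyak (PRP) [3] and Dai–Yuan (DY) [4]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Zoutendijk [5] and Al-Baali [6] analyzed the FR method, and Dai and Yuan [4] proved convergence of their method under the WWP line search. Powell [7] showed that PRP can fail. Gilbert and Nocedal [8] then treated nonnegative PRP-type parameters by means of their Property\*.

Later, Dai and Wen [9] added a term $m|g_k^Td_{k-1}|$ to the denominator, and Alhawarat et al. [10] proposed the AZPRP formula. Salleh, Almarashi and Alhawarat [11] combined these ideas with a restart of Dai–Liao type [12] to obtain A1 and A2. Their main result [11, Theorems 3.4 and 3.7] asserts that $\lim\|g_k\|=0$ under the WWP line search and Assumption 1 below. Their argument checks Property\* for each method, invokes the theorem of [8], and studies the restart formula separately.

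That assertion is false. We prove $\liminf\|g_k\|=0$ for $m\ge1$ when the restart multiplier is bounded (Theorem 3.1), and we show that neither of these two changes to the statement, the lower limit and the bound, can be omitted (Theorems 4.1 and 4.2).

The proof belongs to the FR and DY tradition of dividing $\|d_k\|^2$ by a squared weight and showing that the quotient grows at most linearly. This idea comes from [4–6] and was developed by Dai and Yuan in [13, 14]. A recent general form is due to Lucambio Pérez and Prudente [15, Theorem 4.3]. It requires $\beta_k\ge0$ and sufficient descent, so it does not cover the restarts here, where $\beta_k$ can be negative. Our proof adds two observations. The single weight $\min\{\|g_k\|^2,-g_k^Td_k\}$ serves both methods, and condition (1.3) eventually forces the restart steps to obey the same recurrence.

## 2 Motivation and the restarted formula

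Let $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$. The methods of [11] test whether

$$\|g_k\|^2>\mu_k|g_k^Tg_{k-1}|.\tag{2.1}$$

If so, they use

$$\beta_k^{A1}=\frac{\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2}\qquad\text{or}\qquad\beta_k^{A2}=\frac{\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\tag{2.2}$$

respectively. Otherwise they use

$$\beta_k=-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}\tag{2.3}$$

with the multiplier $t_k=\mu_k$. These are the forms in which the parameters enter the proofs of [11, Theorems 3.3, 3.6 and 3.8]. We call a step *regular* if it uses (2.2) and a *restart* if it uses (2.3).

Since the multiplier is what can spoil convergence, we leave it free.

**Algorithm 2.1** Fix $m\ge1$ and run (1.2) with the WWP line search. At each $k\ge1$, do one of the following:

1. Take a regular step with either formula in (2.2). This is allowed only if (2.1) holds.
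2. Take a restart with some $t_k\ge0$. This is always allowed.

The methods A1 and A2 are special cases, as is the method that restarts at every step.

## 3 The global convergence properties

We work under the assumption made in [11].

**Assumption 1**

I. The function $f$ is bounded below on $\Omega=\{x:f(x)\le f(x_0)\}$.

II. The gradient $g$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\Omega$.

Put

$$a_k=-g_k^Td_k,\qquad w_k=\min\{a_k,\|g_k\|^2\}.$$

### 3.1 The descent property

**Lemma 3.1** *In Algorithm 2.1, $w_k>0$ and $a_k\ge(1-1/m)\|g_k\|^2$ for all $k$. In particular, sufficient descent holds if $m>1$. Moreover:*

(i) *at a regular step, $0<\beta_kw_{k-1}\le w_k$ and $a_k\le2w_k$;*

(ii) *at a restart, $w_k=\|g_k\|^2$ and $(1-\sigma)|\beta_k|\le t_k\alpha_{k-1}$.*

*Proof* We have $a_0=w_0=\|g_0\|^2$. Suppose that $w_{k-1}>0$, and write $p=g_k^Td_{k-1}$ and $p^+=\max\{p,0\}$. By (1.2), $a_k=\|g_k\|^2-\beta_kp$. By (1.4), $p\ge-\sigma a_{k-1}$, so

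$$d_{k-1}^Ty_{k-1}=p+a_{k-1}\ge(1-\sigma)\max\{a_{k-1},|p|\}>0.\tag{3.1}$$

Hence $\mu_k$ and $\beta_k$ are well defined.

At a regular step, the numerator in (2.2) lies in $(0,\|g_k\|^2]$. By (3.1) and $m\ge1$, each denominator is at least $p^++w_{k-1}$ and at least $m|p|$. The first bound gives

$$0<\beta_kw_{k-1}\le\|g_k\|^2-\beta_kp^+=w_k.$$

The second gives $(1-1/m)\|g_k\|^2\le a_k\le2\|g_k\|^2$, and hence $a_k\le2w_k$.

At a restart, $\beta_k=-t_k\alpha_{k-1}p/(d_{k-1}^Ty_{k-1})$. Thus $\beta_kp\le0$, so $a_k\ge\|g_k\|^2=w_k>0$. The bound on $|\beta_k|$ follows from (3.1). ∎

### 3.2 The global convergence of $\beta_k^{A1}$ and $\beta_k^{A2}$

**Theorem 3.1** *Let Assumption 1 hold. If there is a constant $M$ such that $t_k\le M$ at every restart of Algorithm 2.1, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$. By Lemma 3.1 and (1.3), the iterates stay in $\Omega$. Summing (1.3) gives

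$$\sum_k\alpha_ka_k<\infty.\tag{3.2}$$

Let $T_k=\|d_k\|^2/w_k^2$. We claim that, for all large $k$,

$$T_k\le T_{k-1}+4/\varepsilon^2.\tag{3.3}$$

At a regular step, squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2a_k-\|g_k\|^2\le\beta_k^2\|d_{k-1}\|^2+\frac{a_k^2}{\|g_k\|^2}.$$

Dividing by $w_k^2$ and using Lemma 3.1(i) yields (3.3).

At a restart with $k$ large, Lemma 3.1(ii) and (3.2) give

$$|\beta_k|w_{k-1}\le\frac{M\alpha_{k-1}a_{k-1}}{1-\sigma}\le\frac{\varepsilon^2}{2}\le\frac{w_k}{2}.$$

Dividing $\|d_k\|^2\le2\beta_k^2\|d_{k-1}\|^2+2\|g_k\|^2$ by $w_k^2=\|g_k\|^4$ again yields (3.3).

Therefore $T_k=O(k)$. Finally, (3.1) and the Lipschitz condition give $(1-\sigma)a_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$, so

$$\alpha_ka_k\ge\frac{1-\sigma}{L}\,\frac{a_k^2}{\|d_k\|^2}\ge\frac{1-\sigma}{L\,T_k}.$$

Since the harmonic series diverges, this contradicts (3.2). ∎

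**Corollary 3.1** *Let Assumption 1 hold, let $m\ge1$, and run A1 or A2 with the WWP line search.*

(a) *If $\mu_k$ is bounded over the restarts, in particular if there are only finitely many restarts, then $\liminf\|g_k\|=0$.*

(b) *If the multiplier in (2.3) is changed to $t_k=\min\{\mu_k,M\}$ for a fixed $M\ge0$, then $\liminf\|g_k\|=0$ on every run.*

(c) *If $f$ is strongly convex, then the unmodified methods converge to its minimizer, and $\lim\|g_k\|=0$.*

*Proof* Parts (a) and (b) are cases of Theorem 3.1. For (c), let $\nu>0$ be the modulus of strong convexity and $x^*$ the minimizer. Then $\|y_k\|\ge\nu\|s_k\|$, so $\mu_k\le1/\nu$ and (a) applies. Strong convexity also gives

$$\frac\nu2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\frac{\|g_k\|^2}{2\nu}.$$

The middle term is decreasing and tends to zero along a subsequence, so it tends to zero. Hence $x_k\to x^*$ and $g_k\to0$. ∎

## 4 Counterexamples and discussions

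In both examples we prescribe the iterates first and fit a function to them afterwards. This technique goes back at least to Powell [7]; recent uses include [15] and Diao [16]. We need only the following elementary interpolation lemma of Whitney type [17].

**Lemma 4.1** *Let the open balls $B(x_k,\rho_k)\subset\mathbb R^n$ be pairwise disjoint, with $0<\rho_k\le1$. Let $e_k\in\mathbb R$ and $v_k\in\mathbb R^n$ satisfy $|e_k|\le C\rho_k^2$ and $\|v_k\|\le C\rho_k$ for a constant $C$. Then there is a bounded function $h$ with globally Lipschitz gradient such that $h(x_k)=e_k$ and $\nabla h(x_k)=v_k$ for all $k$.*

*Proof* Let $\phi$ be smooth, compactly supported in the open unit ball, and equal to $1$ near the origin. Define

$$h(x)=\sum_k\bigl(e_k+v_k^T(x-x_k)\bigr)\,\phi\Bigl(\frac{x-x_k}{\rho_k}\Bigr).$$

The terms and their first two derivatives are bounded uniformly in $k$. Since the supports are disjoint, the same bounds hold for the partial sums, and the series and its termwise gradient converge pointwise. The partial sums and their gradients are uniformly Lipschitz, so both convergences are locally uniform. The stated properties follow. ∎

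### 4.1 The lower limit cannot be replaced by a limit

**Theorem 4.1** *There is a bounded function on $\mathbb R^3$ with globally Lipschitz gradient on which A1 and A2 have a common run with the following properties, for all $m\ge1$ and $0<\delta<\sigma<1$. Every step size satisfies the SWP conditions, no restart occurs, every $\beta_k$ is positive, and $\|g_k\|=1$ for all odd $k$.*

*Proof* Let $\gamma_k=1$ for odd $k$ and $\gamma_k=2^{-k}$ for even $k$. Choose a unit vector $g_0$ and put $d_0=-g_0$. For $k\ge1$, choose $g_k$ of norm $\gamma_k$ orthogonal to both $g_{k-1}$ and $d_{k-1}$, and put

$$d_k=-g_k+\frac{\gamma_k^2}{\gamma_{k-1}^2}\,d_{k-1}.$$

Then $a_k=\gamma_k^2$, and by Pythagoras' theorem

$$\frac{\|d_k\|^2}{\gamma_k^4}=\sum_{j=0}^k\gamma_j^{-2}\ge4^{k-1}.$$

Hence $c_k:=a_k/\|d_k\|\le2^{1-k}$.

Let $x_0=0$ and $x_{k+1}=x_k+\ell_kd_k/\|d_k\|$. Here $\ell_k\in(0,2k+3]$ is chosen so that $x_{k+1}$ has distance at least $1$ from each of $x_0,\dots,x_k$. Such a choice exists because each of these $k+1$ points excludes an interval of length at most $2$.

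The numbers $e_k=\sum_{j\ge k}\ell_jc_j$ are bounded. Lemma 4.1 with $\rho_k=1/2$ therefore gives a function $f$ with $f(x_k)=e_k$ and $\nabla f(x_k)=g_k$. With $\alpha_k=\ell_k/\|d_k\|$, we have

$$f(x_k)-f(x_{k+1})=\alpha_ka_k,\qquad g_{k+1}^Td_k=0,$$

so the SWP conditions hold. Since $g_k^Tg_{k-1}=0$, the test (2.1) is always passed. Both denominators in (2.2) equal $\gamma_{k-1}^2$, so both methods produce $\beta_k=\gamma_k^2/\gamma_{k-1}^2$, as prescribed. ∎

This disproves [11, Theorems 3.4 and 3.7] as stated, whatever restart formula is used. The level set in this example is unbounded, which Assumption 1 permits.

### 4.2 The bound on the restart multiplier cannot be dropped

**Theorem 4.2** *Let $0<\delta<\sigma<1$ with $\delta\le3/11$ and $\sigma\ge1/11$. There is a function on $\mathbb R^2$ with bounded level sets and globally Lipschitz gradient on which A1 and A2, with $t_k=\mu_k$, have a common run with the following properties. Every step size satisfies the SWP conditions, every step $k\ge1$ is a restart, and $\|g_k\|\ge1$ for all $k$.*

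The range includes the values $\delta=0.01$ and $\sigma=0.1$ used in the experiments of [11].

*Proof* Let $\tau_k=2^{-k-3}$. Define vectors $g_k,u_k$ and positive numbers $\ell_k$ by

$$g_0=(-11/2,\,0),\qquad u_0=(1,0),\qquad\ell_0^2=145\sqrt{26}/3,$$

and, for $k\ge1$,

$$g_k=\bigl((-1)^k8\tau_k,\,1\bigr),\qquad u_k=-\bigl((-1)^k,\,3\tau_k\bigr),\qquad\ell_k^2=\frac{32(1-6\tau_k^2)}{\|u_k\|}.$$

Then $\ell_0>15$ and $5<\ell_1<\ell_2<\dots<6$. Put $z_k=\sum_{j\ge k}3\ell_j\tau_j$ for $k\ge1$, and define the iterates by $x_1=(0,z_1)$ and $x_{k+1}-x_k=\ell_ku_k$ for $k\ge0$.

For $k\ge1$, the second coordinate of $x_k$ is $z_k\in(0,z_1]$. The first is an alternating sum of the increasing numbers $\ell_1,\dots,\ell_{k-1}$, so its absolute value is below $6$. Thus all iterates lie in an open ball $B(0,R)$.

*The function.* The balls $B(x_k,\tau_k)$ are pairwise disjoint, because $z_k-z_{k+1}>15\tau_k$ for $k\ge1$ and $x_0=x_1-(\ell_0,0)$. Apply Lemma 4.1 with $\rho_k=\tau_k$, $v_k=g_k-(0,1)$, $e_0=11\ell_0/2$, and $e_k=0$ for $k\ge1$. For $x=(\xi,z)$, set

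$$f(x)=z+h(x)+\bigl(\max\{0,\|x\|-R\}\bigr)^2.$$

This function is coercive, has a globally Lipschitz gradient, and satisfies $\nabla f(x_k)=g_k$.

*The line search.* For $k=0$, we have

$$g_0^Tu_0=-11/2,\qquad g_1^Tu_0=-1/2,\qquad f(x_0)-f(x_1)=11\ell_0/2.$$

For $k\ge1$, we have

$$g_k^Tu_k=-11\tau_k,\qquad g_{k+1}^Tu_k=\tau_k,\qquad f(x_k)-f(x_{k+1})=3\ell_k\tau_k.$$

Hence the SWP conditions hold, provided that $d_k$ is a positive multiple of $u_k$.

*The directions.* We prove this last property by induction. It is true for $k=0$. If it holds at $k$ and the next step is a restart, then (2.3) gives

$$d_{k+1}=-g_{k+1}-\mu_{k+1}\ell_k\,\frac{g_{k+1}^Tu_k}{y_k^Tu_k}\,u_k.\tag{4.1}$$

For $k=0$, we have $y_0=(5,1)$, $\mu_1=\ell_0/\sqrt{26}>3$, $g_1^Tg_0=11/4$ and $\|g_1\|^2=5/4$. So (2.1) fails, and (4.1) gives

$$d_1=-g_1+\tfrac{29}{6}u_0=\tfrac{16}{3}u_1.$$

For $k\ge1$, we have $\|y_k\|=y_k^Tu_k=12\tau_k$, and

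$$\mu_{k+1}=\frac{\ell_k\|u_k\|}{12\tau_k}>6,\qquad g_{k+1}^Tg_k=1-32\tau_k^2\ge\frac78,\qquad\|g_{k+1}\|^2\le\frac{17}{16}.$$

Again (2.1) fails, and (4.1) gives

$$d_{k+1}=-g_{k+1}-\frac{2(1-6\tau_k^2)}{9\tau_k}\,u_k=\frac{2(1+12\tau_k^2)}{9\tau_k}\,u_{k+1}.$$

This completes the induction. By construction, $\|g_k\|\ge1$ for all $k$. ∎

Since every step is a restart, this example also contradicts [11, Theorem 3.9], which asserts $\liminf\|g_k\|=0$ for the pure restart method.

The examples correspond to two gaps in [11]. First, the theorem of Gilbert and Nocedal [8] gives only a lower limit, and it assumes a bounded level set. Second, the proof of [11, Theorem 3.9] uses $1/L$ as an upper bound for $\mu_k$, whereas the Lipschitz condition gives $\mu_k\ge1/L$. Both examples concern step sizes admitted by the Wolfe–Powell conditions, and make no claim about any particular line search code.

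## 5 Conclusion

Under Assumption 1, the WWP line search and $m\ge1$, the single recurrence (3.3) proves $\liminf\|g_k\|=0$ for A1 and A2 whenever the restart multiplier is bounded. Capping the multiplier by any constant enforces this condition. Without such a bound, the gradients can stay away from zero even on a coercive function. With it, the stronger conclusion $\lim\|g_k\|=0$ stated in [11] still fails in general, although it holds for strongly convex objectives.
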